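# Sharp adaptation of honest confidence bands with random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence band for a regression function can be on a Hölder ball of radius $L_0$, when it must cover every function in a larger ball of radius $L$. For every smoothness $s>0$ and every continuous positive design density $\mu$, the smallest half-length that can be guaranteed, in the weighted sup norm sense, is asymptotically
$$P(L,L_0)\,\big(\log n/(n\mu(x))\big)^{s/(2s+1)} .$$
The constant is the value of an optimal recovery problem whose noise level depends on the signal, through an extremal problem for entire functions. One band, which does not depend on $\mu$, attains it for all $L_0$ at once.

There is a threshold $\lambda_c(s)<1$ such that $P(L,L_0)$ equals the Korostelev–Donoho constant of the small ball if and only if $L_0\ge\lambda_c(s)L$. In this range honest bands adapt to the radius with no loss, although no function is removed from the model. For Lipschitz functions, $0.46<\lambda_c\le 3/4$. On every smoother ball, the optimal constant is $4^{-s/(2s+1)}$ times the minimax one.

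## 1. Introduction & main results

### 1.1. The model

The data are $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i ,$$
where $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$ and $\sigma$ is known. The density $\mu$ of the $X_i$ is unknown.

**Assumption D.** *The density $\mu$ is continuous and positive on $[0,1]$.*

Fix $s>0$. Let $k$ be the largest integer smaller than $s$, and put $\gamma=2s/(2s+1)$. For a function on an interval, let
$$[g]=\sup_{x\ne x'}\frac{|g^{(k)}(x)-g^{(k)}(x')|}{|x-x'|^{s-k}} .$$
The ball $\Sigma(s,L)$ consists of the functions on $[0,1]$ with $[f]\le L$, and $\Sigma_\lambda$ of the functions on $\mathbb R$ with $[g]\le\lambda$. Thus $\Sigma_0$ is the space $\mathcal P$ of polynomials of degree at most $k$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$.

### 1.2. Methodology

A band is a family of data dependent intervals $C_n(x)$. It is *honest* over $\Sigma(s,L)$ if
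$$\inf_{f\in\Sigma(s,L)}\mathbb P_f\{f(x)\in C_n(x)\text{ for all }x\in[0,1]\}\ge1-\alpha. \tag{1.1}$$
Following Gaïffas (2005), we compare its length with a rate that reflects the local amount of data:
$$r_{n,\mu}(x)=\Big(\frac{\log n}{n\mu(x)}\Big)^{s/(2s+1)},\qquad W_n(I)=\sup_{x\in I}\frac{|C_n(x)|}{2r_{n,\mu}(x)},\qquad W_n=W_n([0,1]).$$
The band proposed in that paper has half-length asymptotic to $P(L)r_{n,\mu}(x)$ at every $f$. Here $P(L)=c(L)A_s$ is the Korostelev–Donoho constant, with
$$c(L)=\sigma^{\gamma}L^{1-\gamma}\Big(\frac2{2s+1}\Big)^{\gamma/2},\qquad A_s=\sup\{g(0):g\in\Sigma_1,\ \|g\|\le1\}.$$

Usually $L$ is only an upper bound, and $f$ lies in a smaller ball. We keep (1.1) and ask for the smallest value of $W_n$ that can be guaranteed on each smaller Hölder ball.

### 1.3. The constant

Let
$$q(d)=\tfrac12+d^2\quad(0\le d\le\tfrac12),\qquad q(d)=1-(1-d)_+^2\quad(d\ge\tfrac12).$$
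Let $K\subset\mathbb R^m$ be nonempty, closed and convex, and let $d_K$ be the Euclidean distance to $K$. A pair $(F,\ell)$, with $F$ entire on $\mathbb C^m$ and $\ell>0$, is *admissible* for $K$ if
$$|F|\le1\ \text{ on }K,\qquad |F(x+iy)|\le\exp\big\{\ell\,\big(q(d_K(x))+|y|^2\big)\big\}\quad(x,y\in\mathbb R^m).$$
Taking the supremum over admissible pairs, we define for $\theta\in\mathbb R^m$
$$V_K(\theta)=\sup\ \ell^{-1}\log|F(\theta)|,\qquad \rho_K(\theta)=\begin{cases}\sqrt{1-V_K(\theta)}&\text{if }d_K(\theta)\le1,\\-\infty&\text{otherwise.}\end{cases}$$
Note that $0\le V_K\le q\circ d_K\le 1$, and that $V_K=0$ on $K$.

To pass to functions, list the Legendre polynomials of degree greater than $k$ on the intervals $[-R,R]$, $R=1,2,\dots$, extended by zero. The Gram–Schmidt process turns this list into an orthonormal sequence $(e_i)$. Put $\pi_mg=(\langle g,e_i\rangle)_{i\le m}$.

Throughout, $\mathcal K$ is either a ball $\Sigma_\lambda$ with $0\le\lambda\le1$, or the set $\mathcal K_\infty$ of all polynomials that belong to $\Sigma_1$. We set
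$$\rho_{\mathcal K}(g)=\inf_m\rho_{\pi_m\mathcal K}(\pi_mg),$$
$$w(\mathcal K)=\tfrac12\sup\big\{g_1(0)-g_2(0):\ g_1,g_2\in\Sigma_1,\ \|g_1-g_2\|\le\rho_{\mathcal K}(g_1)+\rho_{\mathcal K}(g_2)\big\}. \tag{1.2}$$
Pairs satisfying the constraints in (1.2) are called *feasible*. Writing $w(\lambda)=w(\Sigma_\lambda)$, our constant is
$$P(L,L_0)=c(L)\,w(L_0/L).$$
For $\lambda=1$ we have $\rho_{\mathcal K}\equiv1$, so $P(L,L)=P(L)$.

### 1.4. Upper and lower bounds

**Theorem 1 (Upper bound).** *Let $s,L>0$ and $\alpha\in(0,1)$. The band of section 3 does not depend on $\mu$ and satisfies (1.1) for every $n$. Under assumption D, for every $\varepsilon>0$,*
$$\sup_{f\in\Sigma(s,L)}\mathbb P_f\big\{W_n>P(L,[f])+\varepsilon\big\}\to0 .$$
*Moreover, for all $s'>s$ and $L'>0$,*
$$\sup_{f\in\Sigma(s,L)\cap\Sigma(s',L')}\mathbb P_f\big\{W_n>P(L,0)+\varepsilon\big\}\to0 .$$

Neither bound can be improved, even on a small part of $[0,1]$.

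**Theorem 2 (Lower bound).** *Under assumption D, consider any bands for which the left side of (1.1) has lower limit at least $1-\alpha$. Let $I_n\subset[0,1]$ be intervals with $\log(1/|I_n|)=o(\log n)$. Then for all $L_0\in[0,L]$ and $\varepsilon>0$,*
$$\liminf_n\ \sup_{f\in\Sigma(s,L_0)}\mathbb P_f\big\{W_n(I_n)\ge P(L,L_0)-\varepsilon\big\}\ge1-\alpha .$$
*When $L_0=0$, the supremum may be restricted to $f=0$.*

### 1.5. Adaptation without loss

A statistician who knew $L_0$ would obtain $P(L_0)$. The next theorem says when honesty over the larger ball costs nothing, and evaluates the cost for small $L_0$. Let
$$w^\circ(\lambda)=\sup\big\{g(0):\ g\in\Sigma_1,\ f\in\Sigma_\lambda,\ \|g\|^2+\|g-f\|^2\le\tfrac12\big\}.$$

**Theorem 3.** *The function $w$ is continuous and nondecreasing on $[0,1]$, and $w(\lambda)\ge\max\{A_s\lambda^{1-\gamma},w^\circ(\lambda)\}$. Furthermore:*

1. *There is $\lambda_c(s)\in[4^{-s},1)$ such that $P(L,L_0)=P(L_0)$ if and only if $L_0\ge\lambda_c(s)L$.*
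2. *There is $\lambda_\circ(s)>0$ such that $w=w^\circ$ on $[0,\lambda_\circ(s)]$. In particular, $P(L,0)=4^{-s/(2s+1)}P(L)$.*
3. *For $s=1$, we have $0.46<\lambda_c\le3/4$, and for $L_0\le\lambda_\circ L$,*
$$P(L,L_0)=P\Big(\tfrac14\big(L+\sqrt{L_0(2L-L_0)}\big)\Big).$$

It follows that $P(L,L_0)<P(L)$ whenever $L_0<L$. Our band is therefore asymptotically never longer than the minimax band, and it is shorter by a constant factor at every $f$ with $[f]<L$.

### 1.6. Outline

Section 2 discusses the results and earlier work. Section 3 constructs the band, and sections 4–6 prove the three theorems. Appendix A collects facts on Hölder balls and on $V_K$.

## 2. Discussion

### 2.1. Motivation

Gaïffas (2005) asks for a band whose length responds to the data. His band responds to the design. He leaves aside adaptation to the regularity of $f$, because Low (1997) showed that the rate of an honest procedure is set by the largest class it covers.

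However, the effect of a positive design density is itself visible only in the constant. At that precision Low's theorem does not settle the matter. It does not give the best length on a smaller ball, nor say whether this length exceeds that of an oracle band. Theorems 1–3 answer both questions.

### 2.2. Literature

The constant $P(L)$ is due to Korostelev (1993) for $s\le1$ and to Donoho (1994) for general $s$. Bertin (2004) treated random design, and Gaïffas (2005) introduced the weight $r_{n,\mu}$ and lower bounds localised to subintervals. These papers concern a single ball.

Limits to adaptation for bands were obtained by Genovese and Wasserman (2008) and Hoffmann and Nickl (2011). Positive results either remove functions from the model (Picard and Tribouley, 2000; Giné and Nickl, 2010; Hoffmann and Nickl, 2011; Bull, 2012; Armstrong, 2021) or weaken the coverage requirement (Genovese and Wasserman, 2008; Cai, Low and Ma, 2014).

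For one linear functional, the possible gain on a subclass is described by Cai and Low (2004) and Armstrong and Kolesár (2018). Under shape constraints, Dümbgen (2003) gives a lower bound, with an explicit constant, on the largest one-sided deviation of a band, and attains that constant pointwise. Datta, Mukherjee and Sen (2024) extend this approach to several dimensions. We know of no earlier result that gives the exact constant in our problem for any $L_0<L$.

Several of our tools come from elsewhere.

- The function $q$ is the sparse detection boundary of Ingster (1997); see also Donoho and Jin (2004).
- Testing a smaller class before choosing the length is the scheme of Hoffmann and Nickl (2011).
- Unbiased estimation of analytic functions of a Gaussian mean, and its duality with pairs of priors, were used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). A general form of this duality is in Polyanskiy and Wu (2019).
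- Carpentier, Delattre, Roquain and Verzelen (2021) use Chebyshev polynomials in a related one-sided problem.
- The function $V_K$ is a variant of the weighted extremal function of Siciak (1981).

### 2.3. About theorems 1 and 2

Here is an informal reading of (1.2). Cut $[0,1]$ into $N$ windows at the scale of the minimax bandwidth. Rescale so that the largest noise over all windows has size 1. Two shapes can then be confused somewhere when their distance is less than $1+1$, which gives Donoho's problem.

Now suppose that the data are compatible with the small ball. A shape $g$ outside this ball may still occur, but not often. Lemmas 2 and 3 show that it can be hidden in about $N^{\rho(g)^2}$ windows, and no more. The largest noise over that many windows has size $\rho(g)$. Replacing $1+1$ by $\rho(g_1)+\rho(g_2)$ gives (1.2).

### 2.4. About theorem 3

A shape slightly outside the small ball has a slightly larger bias. It is also rare, so it meets a smaller noise. At distance $d$ from the ball, a test based on a maximum shows only that $\rho\le1-d$. Oscillating entire functions show that $1-\rho$ is at least of order $\sqrt d$, and larger still in directions where the ball is thin. When $L_0/L$ is close to 1, this gain in noise pays for all the extra bias.

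### 2.5. What remains open

For $\lambda_\circ<\lambda<\lambda_c$, formula (1.2) is exact but we have no closed form for it. We do not know the value of $\lambda_c$, and our proof gives a very small $\lambda_\circ$. The band is a theoretical construction, with no claim of efficiency in moderate samples. Its test relies on the noise being Gaussian with known variance.

## 3. Construction of a band

### 3.1. Main idea

For each class $\mathcal K$ and each $\varepsilon\in(0,1]$ we build an *elementary band*. A test checks that the local shapes of $f$ are compatible with $\mathcal K$. If it accepts, the band is centred at an oversmoothed local polynomial estimator with a nonlinear bias correction. If it rejects, the band is $\mathbb R$. The final band is an intersection of elementary bands.

### 3.2. The bias correction

Choose $R_0\ge1$ such that
$$\sup_{[-R_0,R_0]}|p|\le\varepsilon\|p\|_{L^2[-R_0,R_0]}\qquad(p\in\mathcal P). \tag{3.1}$$
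Let $\Pi$ be the orthogonal projection of $L^2[-R_0,R_0]$ on $\mathcal P$, and put $\beta(g)=(g-\Pi g)(0)$. For a finite family $\mathcal F$ of admissible pairs $(F,\ell_F)$ that contains $(1,1)$, put
$$v_{\mathcal F}=\max_{\mathcal F}\ \ell_F^{-1}\log|F|,\qquad\rho_{\mathcal F}=\sqrt{1-v_{\mathcal F}} .$$
These are continuous functions from $\mathbb R^m$ to $[0,1]$.

**Lemma 1.** *There exist $m$, $\delta\in(0,1)$ and such a family $\mathcal F$ for $K=\pi_m\mathcal K$ with the following property. For every $y\in\mathbb R^m$, the oscillation of $\beta$ on*
$$G(y)=\big\{g\in\Sigma_1:\ d_K(\pi_mg)\le1+2\delta,\ \ |y-\pi_mg|\le\rho_{\mathcal F}(\pi_mg)+2\delta\big\}$$
*is at most $2w(\mathcal K)+3\varepsilon$.*

Fix these objects. Let $\widehat\beta(y)$ be the average of the supremum and the infimum of $\beta$ on $G(y)$, or $0$ if $G(y)$ is empty.

### 3.3. The test

For $\ell>1$ and $(F,\ell_F)\in\mathcal F$, let $p_F$ be the integer part of $(\ell-1)/(2\ell_F)$, and put
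$$M_F(z)=\big(F(z)\overline{F(\bar z)}\big)^{p_F},\qquad T_F(y)=(\ell/\pi)^{m/2}\int_{\mathbb R^m}M_F(y+iu)\,e^{-\ell|u|^2}du .$$
The function $T_F$ is real, because $M_F(\bar z)=\overline{M_F(z)}$. Let $\eta=\delta^2/2$. Given $y_1,\dots,y_N\in\mathbb R^m$, the test accepts if, for every member of $\mathcal F$,
$$\max_jd_K(y_j)\le1+\delta/2,\qquad\sum_jT_F(y_j)\le e^{(1+\eta)\ell},\qquad\sum_jT_F(y_j)^2\le e^{(2+\eta)\ell}. \tag{3.2}$$

### 3.4. The elementary band

Put
$$\ell_n=\frac{\log n}{2s+1},\qquad h_n=\Big(\frac{\log n}n\Big)^{1/(2s+1)},\qquad h(x)=\Big(\frac{2\sigma^2\ell_n}{L^2n\mu(x)}\Big)^{1/(2s+1)} .$$
Then $Lh(x)^s=c(L)r_{n,\mu}(x)$. Define $\widehat h$ like $h$, with $\mu$ replaced by the histogram of the design on $\lceil\log n\rceil$ equal bins.

Choose $R\ge R_0$ such that $[-R,R]$ contains the supports of $e_1,\dots,e_m$. By (H2) in the appendix, there is $\tau\in(0,1)$ with
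$$(k+3)\tau^s\le\varepsilon,\qquad|(g-\Pi g)(u)-\beta(g)|\le\varepsilon\quad(|u|\le\tau,\ g\in\Sigma_1). \tag{3.3}$$
Let $\Delta=\tau\min\widehat h$, $x_j=j\Delta$ and $\widehat h_j=\widehat h(x_j)$. Retain the indices $j$ whose window $x_j+\widehat h_j[-R,R]$ lies in $[0,1]$. Rescale the observations in this window by
$$u_{ij}=\frac{X_i-x_j}{\widehat h_j},\qquad Y_{ij}=\frac{Y_i}{L\widehat h_j^s},\qquad\nu_j=\frac{L^2\widehat h_j^{2s}}{2\sigma^2\ell_n}\sum_{i:\,|u_{ij}|\le R}\delta_{u_{ij}} .$$
Orthonormalise $1,u,\dots,u^k,e_1,\dots,e_m$ in $L^2(\nu_j)$, in this order. Let $y_j\in\mathbb R^m$ consist of the inner products, in $L^2(\nu_j)$, of $(Y_{ij})_i$ with the last $m$ functions obtained. Let $\widehat p_j\in\mathcal P$ be the least squares fit to the points $(u_{ij},Y_{ij})$ with $|u_{ij}|\le R_0$. For $x\in[x_j,x_j+\Delta)$, define
$$\widehat f(x)=L\widehat h_j^s\Big\{\widehat p_j\Big(\frac{x-x_j}{\widehat h_j}\Big)+\widehat\beta(y_j)\Big\}.$$
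The remaining points are near $0$ or $1$. Cover them by as few subintervals of $[0,1]$ of length $\Delta$ as possible, and on each let $\widehat f$ be the least squares fit from $\mathcal P$.

Group the retained indices by their residue modulo $\lceil2R\max\widehat h/\Delta\rceil+1$. Within a group the windows are disjoint. Apply (3.2) to each group, with $\ell=\ell_n$. If all groups are accepted, the elementary band is
$$\widehat f(x)\pm\big(w(\mathcal K)+5\varepsilon\big)L\widehat h(x)^s .$$
Otherwise, or if some step above is undefined, it is $\mathbb R$.

### 3.5. The final band

Enumerate as $C^{(1)},C^{(2)},\dots$ the elementary bands with $1/\varepsilon\in\mathbb N$ and with $\mathcal K=\mathcal K_\infty$ or $\mathcal K=\Sigma_\lambda$, $\lambda$ rational. Let
$$a_{n,i}=\sup_{f\in\Sigma(s,L)}\mathbb P_f\{f(x)\notin C^{(i)}(x)\text{ for some }x\mid X_1,\dots,X_n\}.$$
This is a function of the design points alone. It is measurable, since the probability is lower semicontinuous in $f$ for the sup norm. We define
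$$C_n(x)=\bigcap\big\{C^{(i)}(x):\ i\le n,\ a_{n,i}\le\alpha2^{-i}\big\},$$
where an intersection over no indices is $\mathbb R$.

## 4. Proof of theorem 1

### 4.1. Preparatory results

If $y\sim N(\theta,I_m/(2\ell))$ with $\ell>1$, then
$$\mathbb E\,e^{(\ell-1)|y-\theta|^2}=\ell^{m/2},\qquad\mathbb P\{|y-\theta|>r\}\le\ell^{m/2}e^{-(\ell-1)r^2}. \tag{4.1}$$

**Lemma 2.** *Let $y_j\sim N(\theta_j,I_m/(2\ell))$, $j\le N$, be independent, with $N\le e^\ell$ and $\ell\to\infty$.*

*(a) If $\max_jd_K(\theta_j)\to0$, the test (3.2) accepts with probability tending to 1.*

*(b) Uniformly over all $\theta_1,\dots,\theta_N$, the probability tends to 0 that the test accepts while, for some $j$,*
$$d_K(\theta_j)>1+\delta\quad\text{or}\quad|y_j-\theta_j|>\rho_{\mathcal F}(\theta_j)+\delta .$$

We need one fact about the design. Almost surely, for every $a>0$ and uniformly over intervals $J\subset[0,1]$ with $|J|\ge ah_n$,
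$$\#\{i\le n:X_i\in J\}=(1+o(1))\,n\int_J\mu . \tag{4.2}$$
To see this, apply Bernstein's inequality and the Borel–Cantelli lemma to the cells of a regular partition with mesh of order $h_n/\log n$. Their expected counts exceed a positive power of $n$.

### 4.2. Proofs of the main results

**Proposition 1.** *For almost every design sequence, the following holds conditionally on the design.*

*(a) The elementary band covers $f$ with probability tending to 1, uniformly over $\Sigma(s,L)$.*

*(b) All its tests accept with probability tending to 1. This is uniform over $\Sigma(s,\lambda L)$ if $\mathcal K=\Sigma_\lambda$, and over $\Sigma(s,L)\cap\Sigma(s',L')$ if $\mathcal K=\mathcal K_\infty$ and $s'>s$.*

*Proof.* Fix a design satisfying (4.2). All $o(1)$ terms are uniform in $j$ and $f$. We have $\widehat h/h\to1$ uniformly. The number of groups is bounded, and the number of windows is $O(1/h_n)=o(e^{\ell_n})$.

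Extend $f$ to $\mathbb R$ by (H4), and put $f_j(u)=f(x_j+\widehat h_ju)/(L\widehat h_j^s)$, so that $f_j\in\Sigma_1$. By construction $y_j$ is exactly $N(\theta_j,I_m/(2\ell_n))$ for some $\theta_j$, with independence inside each group.

By (4.2), $\nu_j(J)=|J|+o(1)$ uniformly over intervals $J\subset[-R,R]$. The Gram matrices therefore converge, and the last $m$ orthonormalised functions converge uniformly to $e_1,\dots,e_m$. Both $\theta_j$ and $\pi_mf_j$ are unchanged when an element of $\mathcal P$ is added to $f_j$. So (H2) gives
$$\theta_j=\pi_mf_j+o(1). \tag{4.3}$$
In the same way, $\mathbb E\widehat p_j=\Pi f_j+o(1)$ on $[-R_0,R_0]$.

(a) Use lemma 2(b), (4.3) and the uniform continuity of $\rho_{\mathcal F}$ on bounded sets. Outside an event of probability $o(1)$, acceptance implies $f_j\in G(y_j)$ for all $j$. Lemma 1 then gives
$$|\widehat\beta(y_j)-\beta(f_j)|\le w(\mathcal K)+3\varepsilon/2 .$$
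Next apply (4.1) in dimension $k+1$. With probability $1-o(1)$, all the polynomials $\widehat p_j-\mathbb E\widehat p_j$ have norm at most 2 in $L^2([-R_0,R_0],\nu_j)$. By (3.1), they are then bounded by $2\varepsilon+o(1)$ on $[-R_0,R_0]$. Together with (3.3), this gives
$$|\widehat f(x)-f(x)|\le\big(w(\mathcal K)+\tfrac92\varepsilon+o(1)\big)L\widehat h(x)^s\qquad(x_j\le x<x_j+\Delta).$$

The number of boundary intervals is bounded. On each of them, $f$ is within $L\Delta^s$ of an element of $\mathcal P$. The sup norm of an element of $\mathcal P$ on an interval is at most $k+1$ times its root mean square there. By (4.2), the error of the fit is thus at most $(k+3)L\Delta^s+O_{\mathbb P}((nh_n)^{-1/2})$. The first term is at most $\varepsilon L\widehat h(x)^s$, and the second is $o_{\mathbb P}(h_n^s)$. This proves (a).

(b) By lemma 2(a) and (4.3), it suffices to show that $\max_jd_K(\pi_mf_j)\to0$ uniformly. If $f\in\Sigma(s,\lambda L)$, then $f_j\in\Sigma_\lambda$ and the distance is zero.

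For the smoother class, take any sequence of functions $f$ and retained indices $j$. Along a subsequence, $f_j$ converges modulo $\mathcal P$ to some $g\in\Sigma_1$. We may also assume that the rescaled copies of $[0,1]$ exhaust a half-line containing $[-R,R]$. On this half-line, the differences of $f_j$ of order $\lceil s'\rceil$ with a fixed step are $O(h_n^{s'-s})$. Hence $g$ agrees there with a polynomial $p$. A polynomial with seminorm at most 1 on a half-line belongs to $\Sigma_1$. Therefore $\pi_mf_j\to\pi_mp\in K$. ∎

*Proof of theorem 1.* A union bound, conditionally on the design, gives (1.1).

By proposition 1(a), each $C^{(i)}$ almost surely enters the intersection for all large $n$. When its tests accept,
$$W_n\le(1+o(1))\,c(L)\big(w(\mathcal K)+5\varepsilon\big).$$
Section 6 shows, without using theorem 1, that $w$ is continuous on $[0,1]$ and that $w(\mathcal K_\infty)\le w(0)$. So there is a finite set of rationals which contains, for each $\lambda\in[0,1]$, some $\lambda'\ge\lambda$ with $w(\lambda')\le w(\lambda)+\varepsilon$. Apply proposition 1(b) to these balls $\Sigma_{\lambda'}$ and to $\mathcal K_\infty$. Dominated convergence removes the conditioning, and $\varepsilon$ can be taken arbitrarily small. ∎

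### 4.3. Proofs of lemmas 1 and 2

*Proof of lemma 1.* Every quantity involved is invariant under addition of $\mathcal P$, so we work in the compact set $\Sigma_1^0$ of (H2). Let $Z(m,\delta,\mathcal F)$ be the closed set of pairs $(g_1,g_2)$ such that
$$d_{\pi_m\mathcal K}(\pi_mg_i)\le1+2\delta\ \ (i=1,2),\qquad|\pi_m(g_1-g_2)|\le\rho_{\mathcal F}(\pi_mg_1)+\rho_{\mathcal F}(\pi_mg_2)+4\delta .$$
Any two elements of a set $G(y)$ form such a pair.

A pair $(F,\ell)$ admissible in dimension $m$ remains admissible in higher dimensions, as a function of the first $m$ coordinates. The sets $Z$ shrink when $m$ and $\mathcal F$ grow and $\delta$ decreases, so they form a directed family.

Suppose that $(g_1,g_2)$ lies in all of them. Then $|\pi_m(g_1-g_2)|\le\rho_{\mathcal K}(g_1)+\rho_{\mathcal K}(g_2)$ for every $m$. By (H3), the pair $(g_1,g_2+p)$ is feasible for some $p\in\mathcal P$. The function $u=g_1-g_2-p$ has $\|u\|\le2$, so (3.1) gives
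$$\beta(g_1)-\beta(g_2)=u(0)-\Pi u(0)\le2w(\mathcal K)+2\varepsilon .$$
By compactness, one of the sets $Z$ is disjoint from the closed set $\{\beta(g_1)-\beta(g_2)\ge2w(\mathcal K)+3\varepsilon\}$. ∎

*Proof of lemma 2.* Fix $F$ and omit the index. We have $M\ge0$ on $\mathbb R^m$, and
$$|M(x+iu)|\le\exp\{\ell q(d_K(x))+(\ell-1)|u|^2\}.$$
This bound justifies Fubini's theorem in $\mathbb E\,T(y_j)=\mathbb E\,M(\theta_j+U)$, where $U$ is a complex Gaussian vector. The law of $U$ is invariant under multiplication by $e^{it}$, so the mean value property gives
$$\mathbb E\,T(y_j)=M(\theta_j).$$
The same bound allows a shift of contour. With $z^2=\sum_az_a^2$, we get for every $x\in\mathbb R^m$
$$T(y)=(\ell/\pi)^{m/2}\int M(x+iu)\,e^{\ell(x+iu-y)^2}du,\qquad|T(y)|\le\ell^{m/2}e^{\ell(q(d_K(x))+|x-y|^2)} .$$
Take first $x=y$, and then the midpoint of $y$ and its projection on $K$. Since $q(d)\le\min(1,\frac12+d^2)$, we obtain
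$$T(y)^2\le\ell^m\exp\{\ell(1+\min(d_K(y)^2,1))\}. \tag{4.4}$$

(a) By continuity $|F(\theta_j)|\le1+o(1)$, so $M(\theta_j)\le e^{o(\ell)}$. Also
$$\ell\min(d_K(y_j)^2,1)\le(\ell-1)|y_j-\theta_j|^2+o(\ell).$$
Thus (4.1) and (4.4) give $\mathbb E\,T(y_j)^2\le e^{\ell+o(\ell)}$. The three conditions in (3.2) now follow from (4.1), Chebyshev's inequality and Markov's inequality, respectively.

(b) Put $S=\sum_j\mathbb E\,T(y_j)^2$. In each of the following three cases, acceptance itself has vanishing probability.

- Some $d_K(\theta_j)$ exceeds $1+\delta$. Acceptance then requires $|y_j-\theta_j|>\delta/2$ for this $j$.
- For some $F$, $S>2e^{(2+\eta)\ell}$. By (4.4), the variance of $\sum_jT(y_j)^2$ is at most $\ell^me^{2\ell}S$. Acceptance has probability at most $4\ell^me^{2\ell}/S$.
- For some $F$, $S\le2e^{(2+\eta)\ell}$ and $\sum_jM(\theta_j)>2e^{(1+\eta)\ell}$. Acceptance has probability at most $Se^{-2(1+\eta)\ell}$.

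Otherwise $\sum_jM_F(\theta_j)\le2e^{(1+\eta)\ell}$ for every $F$. On $\mathbb R^m$ we have $|F|\le e^{\ell_F}$, and hence $|F|^{\ell/\ell_F}\le e^{1+2\ell_F}M_F$. It follows that
$$\sum_je^{\ell v_{\mathcal F}(\theta_j)}=O(e^{(1+\eta)\ell}).$$
By (4.1), the probability that $|y_j-\theta_j|>\rho_{\mathcal F}(\theta_j)+\delta$ for some $j$ is at most
$$\sum_j\ell^{m/2}e^{-(\ell-1)(1-v_{\mathcal F}(\theta_j)+\delta^2)}=O\big(\ell^{m/2}e^{(\eta-\delta^2)\ell}\big)\to0 .\qquad∎$$

## 5. Proof of theorem 2

### 5.1. Preparatory results

Let $\phi_\theta(y)=(\ell/\pi)^{m/2}e^{-\ell(y-\theta)^2}$. For a measure $\nu$, let $\phi_\nu=\int\phi_\theta\,d\nu(\theta)$. The first lemma is a converse to lemma 2.

**Lemma 3.** *Let $K\subset\mathbb R^m$ be compact and convex, let $d_K(\theta)\le1$, and let $v>V_K(\theta)$. For large $\ell$ there are finitely supported probability measures $\nu^0$ on $K$ and $\nu^1$ on $K\cup\{\theta\}$ such that*
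$$\nu^1\{\theta\}\ge\tfrac13e^{-v\ell},\qquad\int\big(\sqrt{\phi_{\nu^1}}-\sqrt{\phi_{\nu^0}}\big)^2=O(e^{-\ell}).$$

*Proof.* Put
$$\Omega=\{d_K\le3\},\qquad\omega=e^{-\ell\min(d_K^2,1)},\qquad p=e^{-v\ell},\qquad\eta=\ell^{-m}e^{-\ell/2}.$$
Let $\mathcal H=L^2(\Omega,dy/\omega)$. Let $\mathcal S$ be the set of functions $\phi_\nu$, where $\nu$ is a finitely supported signed measure on $K$ of total variation at most 1. We claim that, for large $\ell$, the distance in $\mathcal H$ from $p\phi_\theta$ to $\mathcal S$ is less than $\eta$.

Suppose not. Since $\mathcal S$ is convex and symmetric, there is a unit vector $U\in\mathcal H$ such that the entire function $M(z)=\int_\Omega U\phi_z/\omega$ satisfies
$$pM(\theta)\ge\eta+\sup_K|M| .$$
We have $|\phi_{x+iu}|=e^{\ell|u|^2}\phi_x$ and $d_K(y)\le d_K(x)+|y-x|$. Moreover,
$$\sup_{r\ge0}\big\{\min((d+r)^2,1)-2r^2\big\}=2q(d)-1 .$$
The Cauchy–Schwarz inequality therefore gives, with $C\ge1$ depending only on $K$,
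$$|M(x+iu)|\le C\ell^{m/2}\exp\{\ell(q(d_K(x))+|u|^2-\tfrac12)\}.$$
So $F=M/(C\ell^{3m/2}pM(\theta))$ forms an admissible pair with $\ell$. This yields $V_K(\theta)\ge v-\ell^{-1}\log(C\ell^{3m/2})$, which is false for large $\ell$. The claim follows.

Choose $\nu=\nu_+-\nu_-$ such that $D=p\phi_\theta-\phi_\nu$ has $\|D\|_{\mathcal H}\le\eta$. Let $\nu_*$ be the uniform law on a $1/\ell$-net of $K$ with $O(\ell^m)$ points. The measures
$$\nu_*+\nu_+\qquad\text{and}\qquad\nu_*+\nu_-+p\delta_\theta$$
have masses in $[1,3]$. Their mixture densities $a_0,a_1$ satisfy $a_1-a_0=D$. We bound $(\sqrt{a_1}-\sqrt{a_0})^2$ on three regions.

- On $\{d_K\le1\}$ it is at most $D^2/a_0$, and $a_0\ge\phi_{\nu_*}\ge c\ell^{-m}\omega$ for a constant $c>0$.
- On $\{1<d_K\le3\}$ it is at most $|D|\le\omega+D^2/\omega$, and $\omega=e^{-\ell}$.
- Outside $\Omega$ it is at most $a_0+a_1$, whose integral there is controlled by (4.1) with $r=2$.

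Each region contributes $O(e^{-\ell})$. Finally, normalise the two measures. This projects $\sqrt{a_0}$ and $\sqrt{a_1}$ on the unit ball of $L^2$, and so does not increase their distance. ∎

The definition of $w$ uses projections of the Hölder ball, whereas a prior must be supported by actual functions. The next lemma passes from one to the other.

**Lemma 4.** *Let $0\le\lambda\le1$ and $0<b<2w(\lambda)$. There exist a finite-dimensional space $E\subset L^2(\mathbb R)$ of compactly supported functions with finite seminorm, a compact convex set $K\subset E\cap\Sigma_\lambda$, and $\theta_1,\theta_2\in E\cap\Sigma_1$, such that*
$$d_K(\theta_i)<1,\qquad\|\theta_1-\theta_2\|<\rho_K(\theta_1)+\rho_K(\theta_2),\qquad\theta_1(0)-\theta_2(0)>b .$$

*Proof.* *Step 1: parameters.* Write $\rho=\rho_{\Sigma_\lambda}$, and take a feasible pair with $g_1(0)-g_2(0)>b$. By (A.1), there is $f_0\in\Sigma_\lambda$ with $\|g_1-f_0\|\le1$, and then $\|g_2-f_0\|\le3$. If $\lambda=0$, we subtract the polynomial $f_0$ from $g_1$ and $g_2$, and so assume $f_0=0$.

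Choose $a<1$, then $D\ge3$ and $\eta>0$, such that
$$a\big(g_1(0)-g_2(0)-\eta\big)>b,\qquad a\|g_1-g_2\|<\rho(g_1)+\rho(g_2)-8/D,\qquad a(1+\eta)\le1 .$$
If $\lambda>0$, we also require $a(\lambda+\eta)<\lambda$.

*Step 2: a cutoff.* We construct a compactly supported function $G$, equal to zero if $\lambda=0$, and a linear contraction $S$ of $L^2$ with values in $C_c^\infty$. The function $Su$ will depend only on $\pi_{m_0}u$ for some $m_0$, and we will have
$$|S(g_1-g_2)(0)-(g_1-g_2)(0)|\le\eta, \tag{5.1}$$
$$[G+Su]\le l+\eta\quad\text{if }\|u\|\le D,\ \ f_0+u\in\Sigma_l,\ \ l\in\{\lambda,1\}. \tag{5.2}$$

Let a tilde denote convolution with a smooth compactly supported probability density. Take it narrow enough to change $(g_1-g_2)(0)$ by less than $\eta/2$. Convolution does not increase $[\cdot]$. For $\|u\|\le D$, each derivative of $\tilde u$ is uniformly bounded.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\chi_R=\chi(\cdot/R)$ and $S_0u=\chi_R\tilde u$. The $k$-th derivative of $\tilde f_0+S_0u$ is
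$$(1-\chi_R)\tilde f_0^{(k)}+\chi_R(\tilde f_0+\tilde u)^{(k)},$$
up to a term which is $O(1/R)$ together with its derivative. Between $x$ and $x'$, the increment of the displayed function is a convex combination of the increments of $\tilde f_0^{(k)}$ and $(\tilde f_0+\tilde u)^{(k)}$, plus $\tilde u^{(k)}(x')(\chi_R(x)-\chi_R(x'))$. Hence, for a large fixed $R$,
$$[\tilde f_0+S_0u]\le l+O(R^{k-s})\le l+\eta/3 .$$

Let $f^\#$ be the extension (H4) of $\tilde f_0$ from $[-R,R]$. Then $f^\#+S_0u$ is the extension of $\tilde f_0+S_0u$, so it obeys the same bound. Put $G=\chi_{R'}f^\#$ with $R'\ge2R$. On each side of $[-R,R]$, $f^\#$ is a fixed element of $\mathcal P$. So the $k$-th derivative of $f^\#-G$ is $O(1)$, and the next one is $O(1/R')$. Thus $[f^\#-G]\le\eta/3$ for large $R'$.

Finally, $S_0$ is a compact operator from $L^2$ to $C^{k+1}[-R,R]$. Its composition $S$ with the orthogonal projection on the span of $e_1,\dots,e_{m_0}$ therefore tends to $S_0$ in operator norm as $m_0\to\infty$. A large $m_0$ gives (5.1) and (5.2).

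*Step 3: the set $K$.* Let $E$ be spanned by $G$ and the range of $S$. For $m\ge m_0$, define the $a$-Lipschitz affine map
$$\Lambda:\mathbb R^m\to E,\qquad\Lambda t=a\Big(G+S\sum_{i\le m}(t_i-\langle f_0,e_i\rangle)e_i\Big).$$
Put
$$B_m=\{g\in\Sigma_\lambda:|\pi_m(g-f_0)|\le D\},\qquad K=\Lambda\pi_mB_m,\qquad\theta_i=\Lambda\pi_mg_i .$$

If $\lambda=0$, then $K=\{0\}$. Let $\lambda>0$. Modulo $\mathcal P$, the sets $B_m$ are compact and decreasing. The continuous function $g\mapsto[\Lambda\pi_mg]$ does not depend on $m\ge m_0$. By (H3) and (5.2), it is less than $\lambda$ on $\bigcap_mB_m$. It is therefore less than $\lambda$ on $B_m$ for large $m$, and then $K\subset\Sigma_\lambda$.

By (5.1) and (5.2), $\theta_i\in\Sigma_1$ and $\theta_1(0)-\theta_2(0)>b$. Lemma 5(a) and (b) give
$$d_K(\theta_i)\le a,\qquad V_K(\theta_i)\le1-\rho(g_i)^2+10/D^2 .$$
Hence $\rho_K(\theta_i)\ge\rho(g_i)-4/D$. Since $\|\theta_1-\theta_2\|\le a\|g_1-g_2\|$, the lemma follows. ∎

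### 5.2. Proof of theorem 2

Let $\lambda=L_0/L$ and $0<b<2w(\lambda)$. Take the objects of lemma 4, and identify $E$ isometrically with $\mathbb R^m$. Since $V_K(\theta_i)\le q(d_K(\theta_i))<1$, there are $v_i\in(V_K(\theta_i),1)$ with
$$\|\theta_1-\theta_2\|<\sqrt{1-v_1}+\sqrt{1-v_2}.$$
Apply lemma 3 to $\theta_1$ and to $\theta_2$, and average the resulting priors. We obtain $\nu^0$ on $K$ and $\nu^1$ on $K\cup\{\theta_1,\theta_2\}$, with $\nu^1\{\theta_i\}\ge e^{-v_i\ell}/6$. By convexity, the squared Hellinger distance between their mixtures is $O(e^{-\ell})$.

The open balls with centres $\theta_i$ and radii $\sqrt{1-v_i}$ intersect. Integrating over a small ball inside their intersection gives, for some $c>0$ and all large $\ell$,
$$\kappa:=\int\min_{i=1,2}\nu^1\{\theta_i\}\phi_{\theta_i}\ \ge\ e^{-(1-c)\ell}. \tag{5.3}$$

Let the elements of $E$ be supported in $[-R,R]$. Place points $x_1,\dots,x_N$ in the middle half of $I_n$, with spacing $B\max h$, where $B$ is a large constant. Then $N=o(e^{\ell_n})$ and $\log N\sim\ell_n$. Consider
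$$f(x)=\sum_{j\le N}Lh(x_j)^s\,\vartheta_j\Big(\frac{x-x_j}{h(x_j)}\Big),\qquad\vartheta_j\in K\cup\{\theta_1,\theta_2\}.$$
For two points in different supports, the quotient defining $[f]$ is $O((B-2R)^{k-s})$. For any other two points, only one term contributes. So, for large $B$, $f\in\Sigma(s,L)$ always, and $f\in\Sigma(s,L_0)$ when all $\vartheta_j\in K$. In the latter case $f=0$ if $L_0=0$.

Let $\mathbb P^0$ and $\mathbb P^1$ be the joint laws obtained when the $\vartheta_j$ are independent with law $\nu^0$ and $\nu^1$ respectively.

Given the design, the observations in window $j$ have the form $D_j\vartheta_j+\xi$ for a matrix $D_j$. By (4.2), there is a deterministic $\ell\ge\ell_n$, with $\ell\sim\ell_n$, such that with probability tending to 1
$$D_j^{\top}D_j\le2\sigma^2\ell\,I_m\quad\text{for all }j.$$
We use the priors for this $\ell$, and condition on such a design. The observations in window $j$ can then be generated as $D_jy_j+\zeta_j$. Here $y_j\sim N(\vartheta_j,I_m/(2\ell))$, and $\zeta_j$ is independent, centred and Gaussian with covariance $\sigma^2I-D_jD_j^\top/(2\ell)$. Observations outside the windows are pure noise. Since $Ne^{-\ell}\to0$, the total variation distance between the laws of the data under $\mathbb P^0$ and $\mathbb P^1$ tends to 0.

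Let $\mathcal N$ be the event that $|C_n(x_j)|\le bLh(x_j)^s$ for all $j$. On $\mathcal N$, each $C_n(x_j)$ excludes at least one of the values of $f(x_j)$ that correspond to $\theta_1$ and $\theta_2$. Under $\mathbb P^1$, the $\vartheta_j$ are independent given the $y_j$ and the auxiliary noise. Therefore
$$\mathbb P^1\{\mathcal N,\ C_n\text{ covers }f\}\le\mathbb E^1\prod_j\Big(1-\min_i\mathbb P^1\{\vartheta_j=\theta_i\mid y_j\}\Big)+o(1)=(1-\kappa)^N+o(1).$$
This tends to 0 by (5.3). The coverage assumption gives $\mathbb P^1(\mathcal N)\le\alpha+o(1)$, and so $\mathbb P^0(\mathcal N)\le\alpha+o(1)$. Outside $\mathcal N$ we have $W_n(I_n)\ge c(L)b/2$. As $b$ can be taken arbitrarily close to $2w(\lambda)$, the theorem follows. ∎

## 6. Proof of theorem 3

For a feasible pair we write $\rho_i=\rho_{\mathcal K}(g_i)$ and $d_i=d_{\mathcal K}(g_i)$, with $d_{\mathcal K}$ as in (A.1). Their averages are $\bar\rho$ and $\bar d$. We also put $u=(g_1-g_2)/2$. Then $u\in\Sigma_1$, and (A.2) gives
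$$\|u\|\le\bar\rho\le1-\bar d .$$

### 6.1. General properties

By lemma 5(a), $w$ is nondecreasing. The pairs $(g,-g)$ with $g\in\Sigma_\lambda$ and $\|g\|\le1$ are feasible, so $w(\lambda)\ge A_s\lambda^{1-\gamma}$.

If $g$ competes in $w^\circ(\lambda)$, its distance $d$ to $\Sigma_\lambda$ satisfies $d\le\|g\|$, and hence $d\le1/2$. By (A.2), $\rho_{\Sigma_\lambda}(\pm g)\ge(\frac12-d^2)^{1/2}\ge\|g\|$. Thus $w\ge w^\circ$.

The constraint defining $w^\circ$ can be rewritten as
$$\|2g-f\|^2+\|f\|^2\le1. \tag{6.1}$$
Together with (H1), this gives
$$2^{-\gamma}A_s\le w^\circ(\lambda)\le\tfrac12A_s\big((2+\lambda)^{1-\gamma}+\lambda^{1-\gamma}\big).$$
So $w^\circ$ is continuous at 0, with $w^\circ(0)=2^{-\gamma}A_s$.

Let $L_0\le L\le L'$. The elementary band for the radius $L'$ and the class $\Sigma_{L_0/L'}$ is asymptotically honest over $\Sigma(s,L)$. Proposition 1 and theorem 2 thus imply $P(L,L_0)\le P(L',L_0)$. In other words, $w(\lambda)/\lambda^{1-\gamma}$ is nonincreasing. Since $w$ is nondecreasing, it is continuous on $(0,1]$. Continuity at 0 will follow from part 2.

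Finally, let $\mathcal K=\mathcal K_\infty$. The polynomials nearest to $g_1$ and $g_2$ differ by an element of $L^2$, so they are equal. Hence $\|u\|\le\min(\bar d,1-\bar d)\le1/2$, and $w(\mathcal K_\infty)\le2^{-\gamma}A_s\le w(0)$.

### 6.2. Proof of part 1

Let $\lambda\in[\frac12,1]$, take a feasible pair, and put $V=\max_i(1-\rho_i^2)$. Then $\|u\|\le1-V/4$. We show that there is $V_0>0$, depending only on $s$, such that
$$u(0)\le A_s\lambda^{1-\gamma}\quad\text{if }V\le V_0. \tag{6.2}$$
If $V=0$, then $d_1=d_2=0$ and (6.2) follows from (H1).

Let $V>0$ be small. Define $t$ by $t^{\min(s,1)}=V^2$. Let $\zeta_t=t^{-1}\zeta(\cdot/t)$, where $\zeta$ is a fixed smooth probability density supported in $[-1,1]$. For $x\ne x'$,
$$\frac{(\zeta_t*g)^{(k)}(x)-(\zeta_t*g)^{(k)}(x')}{|x-x'|^{s-k}}=\langle\psi,g\rangle ,$$
where $\psi$ is compactly supported, orthogonal to $\mathcal P$, and satisfies $\|\psi\|\le Ct^{-k-3/2}$ for a constant $C\ge1$. This functional is bounded by $\lambda$ on $\Sigma_\lambda$ and by 1 on $\Sigma_1$.

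Apply (A.4) to $\pm\psi\,t^{k+3/2}/C$, with $b=\lambda t^{k+3/2}/C$. If $|\langle\psi,g_i\rangle|>\lambda$, we obtain
$$\operatorname{arccosh}\big(|\langle\psi,g_i\rangle|/\lambda\big)\le2\log(1+1/b)\,(V+2b^2)=O\big(V\log(1/V)\big).$$
This is uniform in $x$ and $x'$, so $[\zeta_t*u]\le\lambda(1+O(V^2\log^2V))$. By (H2), $u(0)-\zeta_t*u(0)=O(V^2)$. Now (H1) gives
$$u(0)\le A_s\lambda^{1-\gamma}\big(1+O(V^2\log^2V)\big)(1-V/4)^\gamma+O(V^2),$$
which proves (6.2).

If $V>V_0$, then $u(0)\le A_s(1-V_0/4)^\gamma$. This is at most $A_s\lambda^{1-\gamma}$ when $\lambda$ is close to 1. So $w(\lambda)=A_s\lambda^{1-\gamma}$ near 1.

The ratio $P(L,L_0)/P(L_0)=w(\lambda)/(A_s\lambda^{1-\gamma})$ is continuous, nonincreasing and at least 1. It exceeds 1 for $\lambda<4^{-s}$, because $w\ge2^{-\gamma}A_s$. The set where it equals 1 is therefore an interval $[\lambda_c,1]$ with $4^{-s}\le\lambda_c<1$. ∎

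### 6.3. Proof of part 2

We show that $u(0)\le w^\circ(\lambda)$ for every feasible pair, if $\lambda$ is small. There are three cases.

If $\bar d\ge1/2$, then $\|u\|\le1/2$ and $u(0)\le2^{-\gamma}A_s\le w^\circ(\lambda)$.

If $d_1,d_2>3/7$, then $\rho_i=\sqrt{1-q(d_i)}$ by (A.2). The function $\sqrt{1-q}$ is concave and decreasing on $[0,1]$. The distance $d$ from $u$ to $\Sigma_\lambda$ is at most $\bar d$, so $\|u\|\le\sqrt{1-q(d)}$. As $d\le\|u\|$, this forces $d\le1/2$ and $\|u\|^2+d^2\le1/2$. Hence $u(0)\le w^\circ(\lambda)$.

In the remaining case, $d_1+d_2<1$ and $\min(d_1,d_2)\le3/7$. Write $g_i=f_i+u_i$, with $f_i\in\Sigma_\lambda$ and $\|u_i\|=d_i$. Then $[u_i]\le1+\lambda$, and $(f_1-f_2)/2$ has norm at most $\bar\rho+\bar d\le1$. By (H1),
$$u(0)\le A_s\Big(\lambda^{1-\gamma}+(1+\lambda)^{1-\gamma}\,\frac{(3/7)^\gamma+(4/7)^\gamma}2\Big).$$
By strict concavity of $x^\gamma$, this is less than $2^{-\gamma}A_s$ for small $\lambda$. ∎

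### 6.4. Proof of part 3

Let $s=1$, so that $A_1=(3/2)^{1/3}$. Put $\kappa_a(x)=a^{-1}(1-|x|/a)_+$. For $0<a'\le a$,
$$\|\kappa_a\|^2=\frac2{3a},\qquad\|\kappa_{a'}-\kappa_a\|=\|\kappa_a\|\,\frac{1-a'/a}{\sqrt{a'/a}} .$$
We have $\langle\kappa_a,g\rangle=\mathbb E\,g(aU)$ for a variable $U$ with $\mathbb E|U|=1/3$. Hence
$$|g(0)-\langle\kappa_a,g\rangle|\le[g]\,\frac a3,\qquad|\langle\kappa_{a'}-\kappa_a,g\rangle|\le[g]\,\frac{a-a'}3 .$$

*The value of $w^\circ$.* Let $0<\lambda\le1$ and write $e=2g-f$. By the last display and (6.1),
$$2g(0)\le\frac{2a'+\lambda(a-a')}3+\langle\kappa_{a'},e\rangle+\langle\kappa_a,f\rangle\le\frac{(2-\lambda)a'+\lambda a}3+\sqrt{\frac2{3a'}+\frac2{3a}} .$$
Put $S=\sqrt{2-\lambda}+\sqrt\lambda$ and $t^3=3/(2S)$. Choose $a'=t/\sqrt{2-\lambda}$ and $a=t/\sqrt\lambda$. The right side then equals $tS$. This value is attained by $e=t^2\kappa_{a'}$ and $f=t^2\kappa_a$, which satisfy all the constraints. Thus
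$$w^\circ(\lambda)^3=\tfrac14A_1^3\big(1+\sqrt{\lambda(2-\lambda)}\big).$$
This gives the formula in part 3. At $\lambda=0.46$ the right side exceeds $A_1^3\lambda$, so $\lambda_c>0.46$.

*The bound $\lambda_c\le3/4$.* Let $\lambda=3/4$ and $a^3=3/(2\lambda^2)$. Then $\lambda a=A_1\lambda^{1/3}$ and $\|\kappa_a\|=2\lambda a/3=a/2$. We claim that every $g\in\Sigma_1$ with $\rho(g):=\rho_{\Sigma_\lambda}(g)\ge0$ satisfies
$$g(0)-\langle\kappa_a,g\rangle+\|\kappa_a\|\rho(g)\le\lambda a. \tag{6.3}$$
Adding (6.3) for $g_1$ and $-g_2$, and using the Cauchy–Schwarz inequality, gives $w(\lambda)\le\lambda a$. This is the required bound.

Write $g(0)-\langle\kappa_a,g\rangle=a/4+ax/2$. Then $x\le1/6$, and (6.3) says that $\rho(g)\le1-x$. We may assume $x>0$. Take $a'=2xa$. For every $f\in\Sigma_\lambda$,
$$\langle\kappa_{a'}-\kappa_a,g-f\rangle\ge\frac a4+\frac{ax}2-\frac{a'}3-\frac{a-a'}4=\frac{ax}3 .$$
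On the other hand,
$$\|\kappa_{a'}-\kappa_a\|=\frac a2\cdot\frac{1-2x}{\sqrt{2x}}\le\frac a{6\sqrt3\,x},$$
because $\sqrt y\,(1-y)\le2/(3\sqrt3)$ for $y\ge0$. So $g$ is at distance at least $2\sqrt3\,x^2$ from $\Sigma_\lambda$. By (A.3),
$$1-\rho(g)^2\ge1.1\,(2\sqrt3)^{1/2}x-4x^4\ge2x-x^2 .$$
This is $\rho(g)\le1-x$. ∎

## Appendix A. Facts on Hölder balls and on $V_K$

### A.1. Hölder balls

**(H1)** For $g\in L^2(\mathbb R)$ with finite seminorm, $|g(0)|\le A_s[g]^{1-\gamma}\|g\|^\gamma$. The bound is sharp for any prescribed positive values of $[g]$ and $\|g\|$. This is the renormalisation $g\mapsto ag(b\,\cdot)$ used by Donoho (1994).

**(H2)** Let $\Sigma_1^0$ be the set of $g\in\Sigma_1$ whose Taylor polynomial of degree $k$ at 0 vanishes. Then $\Sigma_1=\Sigma_1^0+\mathcal P$. By the Arzelà–Ascoli theorem, $\Sigma_1^0$ is compact for locally uniform convergence. Each $\mathcal K$ is closed, convex and stable under addition of $\mathcal P$, so $\pi_m\mathcal K$ is compact and convex.

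If $g\in\Sigma_1$ and $\|g\|\le1$, the Taylor polynomial of $g$ is bounded in $L^2[-1,1]$. Hence $|g(x)-g(0)|\le C|x|^{\min(s,1)}$ on $[-1,1]$, with $C$ depending only on $s$.

**(H3)** If $u$ is locally square integrable and $\sum_i\langle u,e_i\rangle^2\le D^2$, then $\|u-p\|\le D$ for some $p\in\mathcal P$. Indeed, $u-\sum_i\langle u,e_i\rangle e_i$ is orthogonal to the Legendre polynomials of degree greater than $k$ on every $[-R,R]$, so it belongs to $\mathcal P$. In particular, $(e_i)$ is a basis of $L^2(\mathbb R)$.

Applying (H2) and (H3) to nearest points in $\pi_m\mathcal K$ gives, for $g\in\Sigma_1$,
$$d_{\mathcal K}(g):=\inf_{f\in\mathcal K}\|g-f\|=\lim_m\uparrow d_{\pi_m\mathcal K}(\pi_mg). \tag{A.1}$$
The infimum is attained when it is finite.

**(H4)** A function on a compact interval extends to $\mathbb R$ with the same seminorm. It suffices to keep its $k$-th derivative constant on each side of the interval.

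### A.2. The extremal function

**Lemma 5.** *(a) Let $\Lambda$ be affine and 1-Lipschitz, with $\Lambda K\subset K'$. Then $V_{K'}(\Lambda\theta)\le V_K(\theta)$ and $\rho_{K'}(\Lambda\theta)\ge\rho_K(\theta)$.*

*(b) Let $\theta_0\in K$ and $K_D=\{x\in K:|x-\theta_0|\le D\}$. If $|\theta-\theta_0|\le D$, then $d_{K_D}(\theta)=d_K(\theta)$ and*
$$V_{K_D}(\theta)\le V_K(\theta)+(1+|\theta-\theta_0|^2)/D^2 .$$

*(c) If $0\le d\le d_K(\theta)\le1$, then*
$$V_K(\theta)\ge\max\{2d-d^2,\ 1.1\sqrt d-d^2/3\}.$$
*If $3/7\le d_K(\theta)\le1$, then $V_K(\theta)=q(d_K(\theta))$.*

*(d) For $\theta>b>0$,*
$$V_{[-b,b]}(\theta)\ge\frac{\operatorname{arccosh}(\theta/b)}{2\log(1+1/b)}-\frac{\theta^2}2 .$$

*Proof.* (a) We have $d_{K'}\circ\Lambda\le d_K$. So if $(F,\ell)$ is admissible for $K'$, then $(F\circ\Lambda,\ell)$ is admissible for $K$.

(b) The projection on $K$ is 1-Lipschitz and fixes $\theta_0$. Hence $d_{K_D}=d_K$ on the ball $|x-\theta_0|\le D$. Outside this ball, $q(d_{K_D}(x))-|x-\theta_0|^2/D^2\le0$. So if $(F,\ell)$ is admissible for $K_D$, the pair
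$$\big(F(z)e^{-\ell(z-\theta_0)^2/D^2},\ (1+D^{-2})\ell\big)$$
is admissible for $K$. Evaluate it at $\theta$, and use $V_K\le1$.

(c) Apply (a) to a multiple of the projection on the normal to $K$ through $\theta$. It then suffices to treat $K=(-\infty,0]$ and $\theta=d$.

Write $z=x+iy$. Consider $v(z)=\operatorname{Re}(c\sqrt z+Q(z))$, where $c\ge0$, $Q$ is a real polynomial, and $\operatorname{Re}\sqrt z\ge0$. Suppose that
$$v\le0\ \text{ on }(-\infty,0],\qquad v(z)\le q(x_+)+y^2\ \text{ on }\mathbb C. \tag{$*$}$$
Then the entire function $\cosh(\ell c\sqrt z)e^{\ell Q(z)}$ is admissible with $\ell$. Letting $\ell\to\infty$ gives $V_K\ge v$ on $[0,\infty)$.

For $0<a\le1/2$, define
$$u_a(z)=\operatorname{Re}\big(\tfrac12-2a^2+4az-z^2\big),\qquad v_a(z)=\operatorname{Re}\big(\tfrac12-4a^2+\tfrac{16}3a^{3/2}\sqrt z-\tfrac13z^2\big).$$
Both take the value $q(a)$ at $a$. We have $u_a(z)-y^2=\frac12+x^2-2(x-a)^2$, and $q(x)\ge2x-x^2$ for $x\ge0$. Hence
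$$u_a(z)\le q(x_+)+y^2-(2-4a)(x-\tfrac12)_+ .$$
In particular, $u_{1/2}$ satisfies $(*)$. This gives $V_K(d)\ge2d-d^2$, and $V_K=q$ on $[\frac12,1]$.

On $[0,\infty)$, $v_a$ is concave and tangent to $\frac12+x^2$ at $a$. Its maximum is $\frac12+(4^{4/3}-4)a^2$. Therefore
$$v_a(x)\le\min\{\tfrac12-a^2+2ax,\ \tfrac12+3a^2\}\qquad(x\ge0). \tag{$**$}$$

Bounds on $[0,\infty)$ extend to $\mathbb C$, as follows. Let $B$ be locally Lipschitz on $\mathbb R$, with $B'(x)\le2x_+$ and $v_a\le B$ on $[0,\infty)$. We claim that $v_a(z)\le B(x)+y^2$. With $p=\operatorname{Re}\sqrt z$, we have $x\le p^2$ and $y^2=4p^2(p^2-x)$. For fixed $p$, the derivative in $x$ of $v_a(z)-y^2-B(x)$ is
$$\tfrac83p^2-\tfrac23x-B'(x)\ge0 .$$
The maximum is thus attained at $x=p^2$, on the positive axis, which proves the claim.

First take $a=8^{-1/2}$. The right side of $(**)$ is at most $q(x)$. This is clear on $[0,\frac12]$. On $[\frac12,2a]$ it follows from the concavity of $q$ and from $q(2a)\ge7/8$, and beyond $2a$ from the monotonicity of $q$. The claim with $B(x)=q(x_+)$ shows that $v_a$ satisfies $(*)$. Since $\frac{16}3\,8^{-3/4}>1.1$, we obtain $V_K(d)\ge1.1\sqrt d-d^2/3$.

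Now let $3/7\le a\le1/2$, and put $B(x)=q(x_+)+\min\{(x-\frac12)_+^2,\frac14\}$. This function equals $x+\frac14$ on $[\frac12,1]$ and $\frac54$ beyond. By $(**)$ and the claim,
$$v_a(z)\le q(x_+)+y^2+\tfrac12(x-\tfrac12)_+ .$$
Consider the convex combination
$$v=\frac{(1-4a^2)v_a+(8a^2-1)u_a}{4a^2}.$$
It is nonpositive on $(-\infty,0]$, since there $v_a\le\frac12-4a^2$ and $u_a\le\frac12-2a^2$. It satisfies the second condition in $(*)$ provided that $1+2a\le4(8a^2-1)$, which holds for $a\ge3/7$. Hence $V_K(a)\ge v(a)=q(a)$.

(d) The Chebyshev polynomial $\mathsf T_p$ satisfies
$$|\mathsf T_p(z/b)|\le(1+2|z|/b)^p\le(1+1/b)^{p(1+|z|^2)} .$$
So $\mathsf T_p(z/b)e^{-\ell z^2/2}$ is admissible with $\ell=2p\log(1+1/b)$. Let $p\to\infty$. ∎

We finally pass to functions. By (a), $\rho_{\pi_m\mathcal K}(\pi_mg)$ is nonincreasing in $m$. By (A.1), $\rho_{\mathcal K}(g)=-\infty$ if $d_{\mathcal K}(g)>1$. If $d=d_{\mathcal K}(g)\le1$, then (c) gives
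$$\sqrt{1-q(d)}\le\rho_{\mathcal K}(g)\le1-d,\quad\text{with equality on the left if }d>3/7, \tag{A.2}$$
$$1-\rho_{\mathcal K}(g)^2\ge1.1\sqrt{d'}-d'^2/3\qquad(0\le d'\le d). \tag{A.3}$$
Suppose also that $\psi$ is compactly supported and orthogonal to $\mathcal P$, with $\|\psi\|\le1$. If $|\langle\psi,f\rangle|\le b$ on $\mathcal K$ and $\theta=\langle\psi,g\rangle>b>0$, then
$$1-\rho_{\mathcal K}(g)^2\ge\frac{\operatorname{arccosh}(\theta/b)}{2\log(1+1/b)}-\frac{\theta^2}2. \tag{A.4}$$
Indeed, the Legendre partial sums of $\psi$ on a large interval $[-R,R]$ lie in the linear span of the $e_i$. By (H2), they approximate $\langle\psi,\cdot\rangle$ uniformly on $\Sigma_1$. Apply (a) and (d) to them and pass to the limit.
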